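# Minimum headway of linearly controlled platoons with limits on acceleration and an unknown response time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds are derived on the headway time constant $h$ attainable by a fixed linear control law, of any order, that uses only the motion of a vehicle and its predecessor. The powertrain has a known delay $t_d$ and a constant but unknown response time in $[0,\tau_m]$, and the platoon starts in equilibrium. The smallest string-stable $h$ equals $c\sqrt{\tau_m t_d}$ to within an additive $t_d$, where $c=\Gamma(3/4)/\Gamma(5/4)=1.3519\ldots$. Keeping every vehicle within the acceleration limits obeyed by the leader costs more: as $\tau_m/t_d\to\infty$, the headway must be between 25% and 48% larger. If the response time is known, any $h>t_d$ suffices. These results concern identical vehicles. If the leader's acceleration can jump and the limits apply to the followers' desired accelerations, the threshold is exactly $t_d+\tau_m$. Above it, one fixed law respects the limits and avoids collisions for any mixture of response times in $[0,\tau_m]$.

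## 1. Introduction

An adaptive cruise control (ACC) system should hold a short headway without demanding more acceleration than the powertrain can comfortably supply. Davis [1] studied this requirement for the control law

$$a_d=\frac{\alpha}{h}(\Delta x-D-hv)+k\,\Delta v-\xi a. \tag{1.1}$$

Here $a_d$ is the desired acceleration, $\Delta x-D$ is the headway, $\Delta v$ is the relative velocity, and $\alpha,k,\xi$ are gains. He proved that, for instantaneous response with $k=1/h$ and $\xi=0$, a platoon starting in equilibrium inherits the leader's limits $\pm a_{max}$. For a powertrain with time constant $\tau$ and delay $t_d$ he used simulations. They suggested that $\xi$ may have to be retuned as engine speed changes the response. This leaves open how far the theorem extends to such powertrains, and whether a better fixed law could replace the retuning.

The known headway bounds closest to this question concern laws with a few constant gains. Xiao and Gao [2] found the string stability condition $h>2(\tau+t_d)$ for one such law. With a feedforward gain $k_a<1$ on the predecessor's acceleration, the threshold is $2\tau_m/(1+k_a)$ for an unknown time constant [3] or an unknown delay [4] of at most $\tau_m$. When there is no delay, strong feedback of relative acceleration makes the headway arbitrarily small [3, 5]. It is therefore the combination of delay and unknown time constant that matters. A frequency-dependent $\xi$ was proposed in [6].

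Control of peak values calls for a nonnegative impulse response [3, 7], which also prevents collisions [8]. Adaptive designs with this property are given in [9]. Darbha, Konduri and Pagilla [3, Sec. III.D] ask for it over a whole interval of time constants, and give numerical evidence for particular gains.

Here I optimize over all linear time-invariant laws. Sec. 2 gives the model and the results. Sec. 3 contains the lower bound for string stability, and Sec. 4 the larger lower bound imposed by acceleration limits. Sec. 5 describes a method of building control laws, and Sec. 6 uses it to prove the upper bounds. Sec. 7 concludes.

## 2. Model and results

The leader is vehicle $n=0$. As in [1], each follower obeys

$$\tau\dot a_n(t)+a_n(t)=a_{dn}(t-t_d). \tag{2.1}$$

The delay $t_d>0$ is known. Of the constant $\tau$, only the range $[0,\tau_m]$ is known. For $t\le0$ all vehicles have the same positive velocity, and each headway is $h$ times that velocity.

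In Laplace transforms of the deviations from this motion, a *fixed law* is

$$a_{dn}=F(s)x_{n-1}-K(s)x_n. \tag{2.2}$$

The functions $F$ and $K$ do not depend on $\tau$. In some right half-plane they are analytic, polynomially bounded, and real on the real axis. This class contains Eq. (1.1), as well as laws with filters, predictors or feedforward of $a_{n-1}$. It excludes advance notice of the predecessor's motion.

With $z=e^{-st_d}$, the transfer function from one vehicle to the next is

$$G_\tau(s)=\frac{zF}{s^2(1+\tau s)+zK}. \tag{2.3}$$

The law is *string stable with headway constant* $h>0$ if, for every $\tau\in[0,\tau_m]$, the function $G_\tau$ continues analytically to $\operatorname{Re}s>0$ and

$$|G_\tau(s)|\le1,\qquad G_\tau(s)=1-hs+o(s)\quad(s\downarrow0). \tag{2.4}$$

It is *limit preserving* if, in addition, its linear response satisfies $|a_n|\le a_{max}$ whenever $|a_{n-1}|\le a_{max}$ at all times. This says that the impulse response $g_\tau$ has total variation at most 1. Since $G_\tau(0)=1$, it holds exactly when $g_\tau$ is a probability measure. The mean of that measure is $h$.

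If all vehicles, including the leader, have the same powertrain, then $G_\tau$ also relates successive desired accelerations. A limit on the leader's desired acceleration is then inherited too, so no clipping is ever needed. Moreover, the headway is

$$H_n(t)=\int_0^\infty g_\tau\big((t',\infty)\big)\,v_{n-1}(t-t')\,dt'. \tag{2.5}$$

If the leader never reverses, all velocities are nonnegative. If also $g_\tau$ has unbounded support, then $H_n(t)>0$ for all $t$, so there are no collisions. All the limit-preserving laws constructed below have such impulse responses.

Let $h_s$ and $h_l$ be the infima of $h$ over string-stable and limit-preserving fixed laws, respectively. Put

$$c=\frac{\Gamma(3/4)}{\Gamma(5/4)},\qquad L=\frac c2\sqrt{\tau_mt_d}. \tag{2.6}$$

**Theorem 1.** For all $\tau_m,t_d>0$,

$$c\sqrt{\tau_mt_d}\le h_s\le t_d+c\sqrt{\tau_mt_d}. \tag{2.7}$$

**Theorem 2.** For all $\tau_m,t_d>0$, $h_l\le t_d+2\sqrt{\tau_mt_d}$. As $\tau_m/t_d\to\infty$,

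$$\frac54\le\liminf\frac{h_l}{h_s}\le\limsup\frac{h_l}{h_s}\le\frac2c<1.48. \tag{2.8}$$

In the simulations of [1], the leader's acceleration jumps, while the limits are imposed on the followers' desired accelerations. This more demanding case has an exact answer.

**Theorem 3.** Let the leader's acceleration be arbitrary subject to $|a_0|\le a_{max}$ and $v_0\ge0$. If $h>t_d+\tau_m$, one fixed law gives $|a_{dn}|\le a_{max}$ and $H_n>0$ for all $n\ge1$ and all $t$, even when the followers have different time constants in $[0,\tau_m]$. If $h<t_d+\tau_m$, no law of the form (2.2) guarantees $|a_{d1}|\le a_{max}$ at $\tau=\tau_m$, even if it is designed for that value alone.

Throughout, $C$ denotes a positive constant that may change from line to line.

## 3. Lower bound for string stability

In this section I use only two features of Eq. (2.3). First, $w_\tau=1/G_\tau$ is affine in $\tau$. Second, feedback has no effect until the delay has elapsed. Write $A\simeq B$ if, for real $s\to+\infty$, $|A-B|$ is at most $e^{-st_d}$ times some power of $s$. Then

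$$G_\tau\simeq0,\qquad G_{\tau_m}/G_0\simeq(1+\tau_ms)^{-1}. \tag{3.1}$$

A function is *positive real* if it is analytic with positive real part in $\operatorname{Re}s>0$ and is real on the real axis. By the Herglotz theorem, it has the form

$$Y(s)=bs+\int\frac{s}{s^2+\omega^2}\,d\mu(\omega),\qquad b=\lim_{s\to+\infty}\frac{Y(s)}s\ge0, \tag{3.2}$$

where $\mu\ge0$ and $\int d\mu/(1+\omega^2)<\infty$.

**Lemma 1.** If $Y$ is positive real and $Y\simeq(1+\tau_ms)^{-1/2}$, then, with an absolute constant $C$,

$$sY(s)\le\frac{1+Cst_d}{L},\qquad 0<s\le1/t_d. \tag{3.3}$$

*Proof.* Choose the unit of time so that $t_d=1$. Here $b=0$, so $Y/s^2$ is the Laplace transform of the continuous function

$$\psi(t)=\int\frac{1-\cos\omega t}{\omega^2}\,d\mu(\omega)=O(1+t^2). \tag{3.4}$$

Similarly, $s^{-2}(1+\tau_ms)^{-1/2}$ is the transform of the function $\psi_0$ given by

$$\psi_0''(t)=\frac{e^{-t/\tau_m}}{\sqrt{\pi\tau_mt}},\qquad\psi_0(0)=\psi_0'(0)=0. \tag{3.5}$$

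An integrable function on $[0,1]$ vanishes if its Laplace transform is $O(e^{-as})$ as $s\to+\infty$ for every $a<1$ [10, Appendix 2]. Hence $\psi=\psi_0$ on $[0,1]$.

Let $f\ge0$ be smooth and supported in $(0,1)$, with Fourier transform $\hat f$. Using $\int f'=0$ and then integrating by parts gives

$$\int|\hat f|^2d\mu=-\iint\psi_0(|t-t'|)f'(t)f'(t')\,dt\,dt'\le\iint\frac{f(t)f(t')}{\sqrt{\pi\tau_m|t-t'|}}\,dt\,dt'. \tag{3.6}$$

The right side is continuous on $L^2(0,1)$. By Fatou's lemma, the inequality between the outer terms therefore extends to the probability density

$$f(t)=\frac{\Gamma(3/2)}{\Gamma(3/4)^2}\,[t(1-t)]^{-1/4}.$$

This is the classical equilibrium density for the kernel $|t-t'|^{-1/2}$ [11]:

$$\int_0^1[t(1-t)]^{-1/4}|t-t'|^{-1/2}dt=\pi\sqrt2,\qquad0\le t'\le1.$$

With $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$, it follows that

$$\int|\hat f|^2d\mu\le\frac{\pi\sqrt2\,\Gamma(3/2)}{\Gamma(3/4)^2\sqrt{\pi\tau_m}}=\frac1L. \tag{3.7}$$

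Integrating Eq. (3.4) over $[0,1]$ gives a second estimate,

$$\int\frac{d\mu}{1+\omega^2}\le C\int\frac{\omega-\sin\omega}{\omega^3}\,d\mu=C\int_0^1\psi_0\,dt\le\frac CL. \tag{3.8}$$

Finally, for $0<s\le1$,

$$\frac{s^2}{s^2+\omega^2}\le|\hat f(\omega)|^2+\frac{2s}{1+\omega^2}.$$

For $\omega^2\le s$ this follows from $|\hat f|^2\ge1-\omega^2/2$. For $\omega^2>s$ the last term alone suffices. Integration against $\mu$ proves Eq. (3.3). ∎

Now take a string-stable law and write $w_m=w_{\tau_m}$. By the maximum principle, $|w_\tau|>1$ in $\operatorname{Re}s>0$. Consider the quadratic equation

$$w_mY^2-w_0=(1+Y)^2 \tag{3.9}$$

on this half-plane, with the isolated zeros of $G_0G_{\tau_m}$ removed. Its leading coefficient $w_m-1$ never vanishes.

The equation has no root $Y=iy$ with $y$ real. Such a root would give

$$\left|\frac{w_0+y^2w_m}{1+y^2}\right|=\frac{|1+iy|^2}{1+y^2}=1,$$

whereas the left side is $|w_\tau|$ for an intermediate $\tau$. The number of roots with positive real part is therefore constant. For small real $s$ we have $w_0,w_m>1$, so the roots are real and of opposite sign.

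Thus exactly one root $Y(s)$ has positive real part. It is simple and hence analytic, and by symmetry it is real for real $s$. The omitted points are removable because $(Y-1)/(Y+1)$ is bounded by 1. So $Y$ is positive real.

For small and for large real $s$, with $G=G_{\tau_m}$,

$$Y=\frac{G+\sqrt{G^2+(1-G)(G/G_0+G)}}{1-G}. \tag{3.10}$$

Eq. (3.1) shows that $Y\simeq(1+\tau_ms)^{-1/2}$. Eq. (2.4) shows that $sY\to2/h$ as $s\downarrow0$. Lemma 1 now gives

$$h\ge2L, \tag{3.11}$$

which is the lower bound in Theorem 1.

## 4. The additional cost of acceleration limits

In this section I show that the factor 2 in Eq. (3.11) rises to at least $5/2$ for limit-preserving laws when $\tau_m/t_d\to\infty$. The reason is that, at a given time, the impulse response can vary only slowly with $\tau$, yet it must be nonnegative for every $\tau$. The argument is analogous to the polynomial method for quantum algorithms [12]. The square-root substitution below is familiar from the gain-margin problem [13].

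Take a sequence of limit-preserving laws with $\tau_m/t_d\to\infty$ and $h/L\to h_\infty<\infty$. For each law, choose the unit of time so that $L=1$. Then $t_d\to0$.

The segment from $w_0$ to $w_m$ avoids the origin, so $w_m/w_0$ avoids $(-\infty,0]$. Hence

$$R=(G_0/G_{\tau_m})^{1/2}$$

is positive real, isolated singularities being removed as before. By Eq. (3.1), Lemma 1 applies to $1/R$. Together with the affine dependence of $w_\tau$ on $\tau$, this gives

$$R(s)\ge\frac{s}{1+Cst_d}\quad(0<s\le1/t_d),\qquad \frac{G_0}{\nu^2+R^2}=\frac{G_{\tau_m/(1+\nu^2)}}{1+\nu^2}\quad(\nu\in\mathbb R). \tag{4.1}$$

The probability measures $g_0$ and $g_{\tau_m}$ have bounded means. Along a subsequence they converge weakly to probability measures with means at most $h_\infty$. The functions $R$ form a normal family and converge on the positive real axis, so they converge to a positive real function.

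From now on, $G_0$ and $R$ denote the limits. They have three properties.

1. $G_0(0+)=R(0+)=1$, and $G_0/R^2$ is the transform of a probability measure with mean at most $h_\infty$.
2. For each real $\nu$, $G_0/(\nu^2+R^2)$ is the transform of a nonnegative measure, by the continuity theorem for Laplace transforms.
3. $\operatorname{Re}R(s)\ge\operatorname{Re}s$. Indeed $R(s)\ge s$ for real $s>0$, so $b\ge1$ in the representation (3.2) of $R$.

Fix $\epsilon>0$, let $\chi=(1+\epsilon s)^{-2}$, and define

$$u(t,x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}e^{st}\,\chi G_0\,\frac{e^{-R|x|}}{2R}\,ds. \tag{4.2}$$

The integral converges absolutely and does not depend on $\gamma>0$. The function $u$ is real, continuous and even in $x$. Property 3 gives

$$|u(t,x)|\le C_\epsilon\gamma^{-1}e^{\gamma(t-|x|)}. \tag{4.3}$$

Letting $\gamma\to\infty$ shows that $u=0$ for $|x|\ge t$. The Fourier transform of $u$ in $x$ is the inverse Laplace transform of $\chi G_0/(\nu^2+R^2)$. By property 2, it is nonnegative.

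**Lemma 2.** Let $u(x)$ be real, even, continuous and supported in $[-t,t]$, with nonnegative Fourier transform. Then

$$\int(2|x|+1)u\,dx-u(0)\le t\int u\,dx. \tag{4.4}$$

*Proof.* By the Boas–Kac theorem [14], such a function is an autocorrelation, $u(x)=\int f(x+y)\overline{f(y)}\,dy$, with $f\in L^2$ supported in $[0,t]$. As $u$ is real, it is the sum of the autocorrelations of $\operatorname{Re}f$ and $\operatorname{Im}f$. So I may take $f$ real.

Put $M=\int f$ and $\Phi(x)=\int_0^xf-M/2$. Then $\int u=M^2$ and $u(0)=\int_0^t\Phi'^2$. Also

$$\int|x|u\,dx=2\int_0^t\Big(\int_0^xf\Big)\Big(\int_x^tf\Big)dx=\frac{tM^2}2-2\int_0^t\Phi^2.$$

Thus Eq. (4.4) is equivalent to $M^2\le\int_0^t(\Phi'^2+4\Phi^2)$. The integrand is at least $2|(\Phi^2)'|$. Since $\Phi$ passes from $-M/2$ through 0 to $M/2$, the total variation of $\Phi^2$ is at least $M^2/2$. ∎

Apply Lemma 2 to $u(t,\cdot)$, multiply by $e^{-st}$ with $s>0$, and integrate over $t>0$. Eq. (4.3) with $\gamma<s$ justifies changing the order of integration. The result is

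$$\chi G_0\left[\frac2{R^3}+\frac1{R^2}-\frac1{2R}\right]\le-\frac d{ds}\frac{\chi G_0}{R^2}\le h_\infty+2\epsilon. \tag{4.5}$$

Letting $s\downarrow0$ and then $\epsilon\downarrow0$ gives $h_\infty\ge5/2$. Hence

$$\liminf_{\tau_m/t_d\to\infty}h_l/L\ge5/2. \tag{4.6}$$

## 5. Building a constant-headway law

In this section I reduce the upper bounds to the choice of two filters $S$ and $W$. In the internal-model form [15],

$$F=\frac{s^2W}S,\qquad K=\frac{s^2(1-S)}{zS},\qquad G_\tau=\frac{zW}{1+\tau sS}. \tag{5.1}$$

Call the pair *admissible* if it meets the following conditions in some half-plane $\operatorname{Re}s\ge-\eta$, with $\eta>0$:

- $S$ and $W$ are analytic and are real on the real axis, with $W(0)=1$ and $S(0)\ge0$;
- $S$, $(1-S)/z$ and $sW$ are bounded;
- uniformly for $\tau\in[0,\tau_m]$,

$$|1+\tau sS|^{-1}\le C(1+|s|)^2. \tag{5.2}$$

Such a pair need not regulate the spacing, because $-G_\tau'(0)=t_d-W'(0)+\tau S(0)$ can depend on $\tau$. The largest value of this quantity is

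$$J=t_d-W'(0)+\tau_mS(0). \tag{5.3}$$

The next lemma adds spacing feedback at an arbitrarily small cost in headway.

**Lemma 3.** Let $(S,W)$ be admissible with $1/S$ bounded, and let $h>J$. There is a fixed law with transfer functions $G_\tau\Pi_\tau=1-hs+O(s^2)$, $0\le\tau\le\tau_m$, where each $\Pi_\tau$ is the transform of a probability measure with unbounded support.

Multiplication by $\Pi_\tau$ preserves both $|G_\tau|\le1$ and nonnegativity of the impulse response.

*Proof.* Take $\eta<1/t_d$. For small $\epsilon>0$, replace $S$ by $S(1-T)$, where

$$T=\frac{\epsilon z}{(s+\epsilon)(1+st_d)^4}.$$

In some half-plane extending to the left of the imaginary axis, the only zero of $1-T$ is a simple zero at the origin. The replacement multiplies $G_\tau$ by

$$B_\tau=1+\frac{\epsilon sN}{s(1-\epsilon N)+\epsilon},\qquad N=\frac{\tau zS}{(1+\tau sS)(1+st_d)^4}. \tag{5.4}$$

All estimates below are uniform in $\tau$. By Eq. (5.2), $|N|\le C(1+|s|)^{-2}$ for $\operatorname{Re}s\ge-\eta$. Also $N(0)=\tau S(0)$.

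A zero of the denominator of $B_\tau$ satisfies $s=-\epsilon/(1-\epsilon N)=-\epsilon+O(\epsilon^2)$. Rouché's theorem on $|s+\epsilon|=\epsilon/2$ shows that there is exactly one. The residue of $B_\tau$ there is $-\epsilon^2[\tau S(0)+O(\epsilon)]$.

Move the inversion contour to $\operatorname{Re}s=-\eta$. This shows that $B_\tau-1$ is the transform of a real function $b_\tau$ with

$$|b_\tau(t)|\le m(t):=\epsilon^2[\tau_mS(0)+C\epsilon]e^{-(\epsilon-C\epsilon^2)t}+C\epsilon e^{-\eta t}. \tag{5.5}$$

As $\epsilon\to0$, $\int m\,dt\to0$ and $\int tm\,dt\to\tau_mS(0)$.

Let tildes denote Laplace transforms, and multiply $W$ by

$$P(s)=\frac{1-\tilde m(0)}{1-\tilde m(s)},$$

which does not depend on $\tau$. The total factor acquired by $G_\tau$ is

$$B_\tau P=[1-\tilde m(0)]\Big[1+(\tilde b_\tau+\tilde m)\sum_{j\ge0}\tilde m^{\,j}\Big]. \tag{5.6}$$

Because $b_\tau+m\ge0$ and $B_\tau(0)P(0)=1$, this is the transform of a probability measure.

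The functions $T/z$, $B_\tau$ and $P$ are bounded for $\operatorname{Re}s\ge-\epsilon/4$, so the new pair is admissible. It has $S(0)=0$. Since $-P'(0)$ tends to the old value of $\tau_mS(0)$, the quantity $J$ changes arbitrarily little.

Perform this step twice, keeping $J<h$. Finally, divide $W$ by $1+(h-J)s$, using the new $J$. This makes the headway constant equal to $h$ for every $\tau$, and makes the support unbounded. ∎

The final $S$ has exactly a double zero at the origin, so $F(0)=K(0)>0$. The characteristic function $s^2(1+\tau sS)/S$ has no zeros in a half-plane extending to the left of the imaginary axis, so each vehicle's feedback loop is stable. The law is Eq. (1.1) with

$$\alpha=hF(0),\qquad k(s)=\frac{F-F(0)}s,\qquad\xi(s)=\frac{K-F-\alpha s}{s^2}. \tag{5.7}$$

Both $k(s)$ and $\xi(s)$ are stable filters of bounded gain. No additional measurements are needed.

## 6. Three control laws

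### 6.1. A leader whose acceleration can jump

Take $S=1$ and $W=1/(1+\delta s)$, with $0<\delta<h-t_d-\tau_m$. This pair is admissible and has $J<h$. For the law supplied by Lemma 3,

$$a_{dn}=W\Pi_{\tau_n}a_{n-1},\qquad a_n=\frac z{1+\tau_ns}\,a_{dn}. \tag{6.1}$$

Both factors are transforms of probability measures. Induction on $n$ gives the limits, and Eq. (2.5) gives $H_n>0$.

Conversely, for any law with headway constant $h$, the transfer function from $a_0$ to $a_{d1}$ at $\tau=\tau_m$ is

$$(1+\tau_ms)e^{st_d}G_{\tau_m}=1+(t_d+\tau_m-h)s+o(s). \tag{6.2}$$

If $h<t_d+\tau_m$, this exceeds 1 for small $s>0$. The response to the step $a_0=a_{max}$ must then exceed $a_{max}$ at some time. This proves Theorem 3.

The same construction covers a known $\tau$. Given $h>t_d$, build the law for a range $[0,\tau']$ with $\tau'<h-t_d$, and multiply $F$ and $K$ by $1+\tau s$. The resulting transfer function is the former $G_0$. So retuning permits a limit-preserving law for every $h>t_d$.

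### 6.2. A test for admissibility

The other two laws contain a parameter $\sigma>0$. For $\operatorname{Re}s>-\sigma$ and $\operatorname{Im}s>0$, both satisfy

$$-2\arg(s+\sigma)\le\arg(sS)\le\arg s+\arg(s+2\sigma). \tag{6.3}$$

This implies Eq. (5.2), as follows. With $p=s+\sigma$, the two bounding angles are $-\arg p^2$ and $\arg(p^2-\sigma^2)$. Both are less than $\pi$ in magnitude. If $|\arg\zeta|\le\theta<\pi$, then $|1+\zeta|\ge\sin\theta$. Hence

$$|1+\tau sS|\ge\frac{\operatorname{Im}p^2}{|p|^2+\sigma^2}.$$

This suffices for $\operatorname{Re}s\ge-\sigma/2$ and $\operatorname{Im}s\ge\sigma$.

For $\operatorname{Re}s\ge0$ and $0\le\operatorname{Im}s\le\sigma$, both angles are at most $3\pi/4$ in magnitude, so $|1+\tau sS|\ge1/\sqrt2$. Uniform continuity gives a positive lower bound slightly to the left of this region, for all $\tau\in[0,\tau_m]$. Conjugation covers $\operatorname{Im}s<0$.

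### 6.3. String stability with the optimal constant

Let $q=s+2\sigma$ and $y=qt_d/2$, and take

$$S=\left[\frac{I_{1/4}(y)}{I_{-1/4}(y)}\right]^2,\qquad W=\frac{2\sigma}q, \tag{6.4}$$

where $I_\nu$ is the modified Bessel function. This quotient is suggested by Krein's theory of vibrating strings [16], in which cutting off a string solves extremal problems like that of Lemma 1. The verification needs only standard properties of Bessel functions [17].

Let $j_k^{\pm}$ be the positive zeros of the Bessel functions of the first kind of orders $\pm1/4$. They interlace: $j_1^-<j_1^+<j_2^-<\cdots$. The product formula gives

$$S=\frac{c^2t_d}4\,q\Lambda^2,\qquad\Lambda=\prod_{k\ge1}\frac{1+(y/j_k^+)^2}{1+(y/j_k^-)^2}. \tag{6.5}$$

For large $|y|$ in $\operatorname{Re}y\ge\delta>0$,

$$\sqrt{2\pi y}\,I_\nu(y)=e^y[1+O(1/y)]+e^{-y\pm i\pi(\nu+1/2)}[1+O(1/y)],$$

and $I_{-1/4}-I_{1/4}=O(|y^{-1/2}e^{-y}|)$. Neither $I_{1/4}$ nor $I_{-1/4}$ vanishes in $\operatorname{Re}y>0$. Hence $S$, $1/S$ and $(1-S)/z$ are bounded for $\operatorname{Re}s\ge-\sigma$.

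For $\operatorname{Im}s>0$, the angle $\arg[1+(y/j)^2]$ decreases from $2\arg q$ to 0 as $j$ runs over the positive reals. Interlacing therefore gives $-2\arg q\le\arg\Lambda\le0$. Since $\arg s\ge\arg q$,

$$-2\arg q\le\arg(sS)\le\arg s+\arg q. \tag{6.6}$$

This implies Eq. (6.3), so the pair is admissible.

For $\operatorname{Re}s\ge0$, Eq. (6.6) also gives $|\arg(sS)|\le\pi/2+|\arg q|$. Thus

$$|1+\tau sS|\ge\cos(\arg q)\ge\frac{2\sigma}{|q|}=|W|, \tag{6.7}$$

and $|G_\tau|\le1$.

At $s=0$ we have $0<\Lambda\le1$, so

$$J\le t_d+\frac1{2\sigma}+2\sigma L^2.$$

With $2\sigma=1/L$, Lemma 3 gives $h_s\le t_d+2L$. This completes Theorem 1.

### 6.4. A limit-preserving law

Let $p=s+\sigma$, $\ell=t_d/2$ and $r=e^{-\sigma t_d}$, and take

$$S=\frac{s+2\sigma}{\sigma+p\coth p\ell}=\frac{1-rz}{1+rzs/(s+2\sigma)},\qquad W=\frac\sigma p. \tag{6.8}$$

For $\operatorname{Re}s\ge-\sigma/2$ we have $|rz|\le\sqrt r<1$ and $|s|\le|s+2\sigma|$. So $S$, $1/S$ and $(1-S)/z$ are bounded there.

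For $\operatorname{Im}s>0$ and $\operatorname{Re}p>0$, every term of

$$p\coth p\ell=\frac1\ell\Big[1+2\sum_{j\ge1}\frac{p^2}{p^2+(j\pi/\ell)^2}\Big]$$

has argument in $[0,2\arg p]$. Eq. (6.3) follows, and the pair is admissible.

It remains to show that the impulse response is nonnegative. This is clear for $\tau=0$. For $\tau>0$, consider the self-adjoint problem

$$-\phi''=\lambda\phi\ \text{ on }[0,\ell],\qquad\phi'(0)=(1/\tau-\sigma)\phi(0),\qquad\phi'(\ell)=-\sigma\phi(\ell), \tag{6.9}$$

with eigenvalues $\lambda_j$ and real orthonormal eigenfunctions $\phi_j$. The function

$$\phi(x)=p\cosh p(\ell-x)+\sigma\sinh p(\ell-x)$$

solves $\phi''=p^2\phi$ and meets the condition at $\ell$. It also satisfies $-\phi'(0)/\phi(0)=\sigma+sS$. For large real $p$, the Green function of $-d^2/dx^2+p^2$ at $(0,0)$ is therefore

$$\frac1{1/\tau+sS}=\sum_j\frac{\phi_j(0)^2}{p^2+\lambda_j}, \tag{6.10}$$

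where the right side is its eigenfunction expansion. Consequently $W/(1+\tau sS)$ is the Laplace transform of

$$\frac\sigma\tau\,e^{-\sigma t}\sum_j\phi_j(0)^2\,\frac{1-\cos(\sqrt{\lambda_j}\,t)}{\lambda_j}. \tag{6.11}$$

Each term is nonnegative whatever the sign of $\lambda_j$. For $\lambda_j=0$, the fraction means $t^2/2$.

For a nonnegative function, a finite abscissa of convergence is a singular point of its transform [18, Ch. II]. By admissibility, the transform of (6.11) thus converges at $s=0$, where it equals 1. So $g_\tau$ is a probability measure.

Finally, $S(0)=1-r\le\sigma t_d$, and

$$J\le t_d+\frac1\sigma+\sigma\tau_mt_d.$$

With $\sigma=(\tau_mt_d)^{-1/2}$, Lemma 3 gives $h_l\le t_d+2\sqrt{\tau_mt_d}$. By Theorem 1, $h_s/L\to2$ as $\tau_m/t_d\to\infty$. These facts and Eq. (4.6) prove Theorem 2.

## 7. Conclusions

The inheritance of acceleration limits proved in [1] extends to powertrains with delay and an unknown time constant, provided $k$ and $\xi$ may be filters. Whether retuning shortens the headway depends on the leader.

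If the leader's acceleration can jump, the threshold is $t_d+\tau_m$ with or without retuning. For the values $h=1$ s and $t_d=0.3$ s used in [1], one fixed law covers any range $[0,\tau_m]$ with $\tau_m<0.7$ s.

If all vehicles share the same powertrain, retuning allows any $h>t_d$. No fixed linear law matches this once $\tau_m>0.55\,t_d$. For large $\tau_m/t_d$, the best string-stable headway is asymptotic to $c\sqrt{\tau_mt_d}$, and preserving the limits requires at least a quarter more.

I have not determined the exact coefficient of $\sqrt{\tau_mt_d}$ for limit-preserving laws. Asymptotically it lies between $5c/4\approx1.69$ and 2. The lower bounds use the whole range $[0,\tau_m]$ and do not apply to nonlinear or time-varying laws. The constructions assume an exactly known delay, a constant $\tau$ and an equilibrium start, and their spacing feedback becomes slow as $h$ approaches $J$.
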